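# Optimal ranking of three ordered classes without monotone likelihood ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard criterion for ranking three ordered classes is the volume under the ROC surface (VUS). Its maximizer has been characterized only for distributions with monotone likelihood ratios. We characterize it for arbitrary distributions: a scoring rule with positive VUS is optimal if and only if no single input gains by moving to another rank. The optimal rule is locally a linear combination of two likelihood ratios, with a multiplier that changes along the ranking according to an explicit formula. The characterization fails for every number of classes above three. For three classes we also reduce VUS maximization to concave maximization. This gives a polynomial-time algorithm that turns any estimate of the class posterior into a ranking whose regret is at most a constant times the estimation error, plus $O(\sqrt{\log n/n})$. The resulting learner is universally consistent and minimax rate optimal for Hölder posteriors of exponent at most one. In contrast, the regression function and the pairwise optimal score can have VUS close to $0$ when the optimum exceeds $1/4$.

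## 1 Introduction

Many prediction tasks have three ordered labels, such as healthy, early stage and diseased, and ask for one score that sorts the inputs accordingly. The usual measure of such a score is the volume under the ROC surface (VUS) [19, 16, 22]. It is the probability that three inputs, one from each class, are sorted correctly. For two classes this measure is the area under the ROC curve, and the Neyman–Pearson lemma shows that the likelihood ratio maximizes it for every pair of distributions.

The theory for three classes is much less complete. Clémençon, Robbiano and Vayatis [7] showed that, under a monotone likelihood ratio condition, one score solves all two-class subproblems at once and maximizes the VUS. The consistency results for their algorithms [7, 6], and the extension to continuous labels [4], rely on this condition. It confines the likelihood ratios to a curve, so it already fails for three Gaussians with a common covariance and non-collinear means. Without the condition, generalization bounds for the empirical VUS are available [5], and Uematsu and Lee [21] found the optimal score for the different, pairwise criterion (see also [15]). Feng et al. [9] study the volume generated by all classifiers, which need not come from one score. To our knowledge, the maximizer of the VUS for general distributions has remained unknown, as has the existence of an efficient consistent learner.

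This paper answers both questions. The starting point is an idea of Franc, Prusa and Paplham [10] from reject option classification. When a decision is judged against three measures, exchanging probability mass between inputs shows that the optimum thresholds a linear combination of two scores. We apply this idea at all ranks at once, with the following results. (i) We give a necessary and sufficient condition for VUS optimality, and a certificate that bounds the optimal VUS from any rule with positive VUS. (ii) We show that the optimal rule is a double-score rule with a rank-dependent multiplier, and that it is unique and deterministic when the likelihood ratios have a joint density. (iii) We prove that the condition is not sufficient for four or more classes. (iv) We derive a concave surrogate and a polynomial-time learner that is universally consistent and attains the minimax rate.

## 2 Optimal scoring rules for ordered classes

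Let $P_1,P_2,P_3$ be arbitrary distributions on a measurable space $\mathcal X$. Put $\nu=P_1+P_2+P_3$ and $\eta_k=dP_k/d\nu$, so that $\eta(x)$ is the class posterior under equal priors. A *scoring rule* $s$ is a Markov kernel from $\mathcal X$ to $\mathbb R$, i.e., it assigns a possibly random score to each input. We write $(X_k,S_k)$, $k=1,2,3$, for independent pairs consisting of an input $X_k\sim P_k$ and its score. We write $(X,S)$ for such a pair with $X\sim\nu/3$.

**Definition 1 (Optimal rule).** The VUS of $s$ is $V(s)=\mathbb P(S_1<S_2<S_3)$, where ties are broken uniformly at random. A rule is optimal if it attains $V^*=\sup_sV(s)$.

A constant score gives $V^*\ge1/6$. Allowing random scores does not change $V^*$ when $\nu$ has no atoms (see Sec. 3.1).

We call a rule *normalized* if $S$ is uniform on $[0,1]$. Every rule can be normalized without changing its VUS. To do so, replace $S$ by $H(S-)+U\,(H(S)-H(S-))$, where $H$ is the distribution function of $S$ and $U$ is an independent uniform variable. For a normalized rule, the distribution functions $F_k$ of $S_k$ sum to $3t$, so they are $3$-Lipschitz. With $F=F_1$ and $G=1-F_3$ we have

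$$V(s)=\int_0^1F(t)\,G(t)\,dF_2(t). \tag{1}$$

### 2.1 Stable rules

Fix a normalized rule $s$. If one of the three inputs is placed at rank $t$ and the other two are scored by $s$, the probability of the correct order is

$$\gamma_1(t)=\int_t^1G\,dF_2,\qquad \gamma_2(t)=F(t)G(t),\qquad \gamma_3(t)=\int_0^tF\,dF_2,$$

according to the class of that input. The gain of placing $x$ at rank $t$, and the mean gain at the best rank, are

$$W_s(x,t)=\sum_{k=1}^3\eta_k(x)\gamma_k(t),\qquad \Lambda(s)=\mathbb E\max_{t\in[0,1]}W_s(X,t).$$

**Definition 2 (Stable rule).** A normalized rule $s$ is stable if $S\in\operatorname{Argmax}_tW_s(X,t)$ almost surely.

Since $\mathbb E\,W_s(X,S)=\frac13\sum_k\mathbb E\,\gamma_k(S_k)=V(s)$, we have $\Lambda(s)\ge V(s)$, with equality exactly for stable rules.

**Theorem 1.** *Let $P_1,P_2,P_3$ be arbitrary.*

*(a) An optimal rule exists, and it can be chosen to depend on $x$ only through $\eta(x)$.*

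*(b) Every normalized rule with $V(s)>0$ satisfies*

$$V^*\le\frac{\Lambda(s)^3}{V(s)^2}. \tag{2}$$

*(c) A normalized rule is optimal if and only if it is stable and $V(s)>0$.*

Stability is a first-order condition for a non-concave cubic objective, so its sufficiency is the main content of the theorem. The requirement $V(s)>0$ cannot be dropped: a rule that sorts three disjoint classes in reverse has $W_s\equiv0$.

**Relation to the monotone setup.** Let $f_k=F_k'$. For almost every $t$,

$$\partial_tW_s(x,t)=G\,(\eta_2f_1-\eta_1f_2)+F\,(\eta_3f_2-\eta_2f_3).$$

Suppose that $\eta_k(X)=f_k(S)/3>0$ and that $f_2/f_1$ and $f_3/f_2$ are non-decreasing. Then both brackets are non-negative for $t<S$ and non-positive for $t>S$. The rule is therefore stable, and we recover the optimal score of [7]. In general the two brackets have opposite signs, and the optimal rule weighs them by $G$ and $F$.

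### 2.2 Double-score form of the optimal rule

Where $\eta_2>0$, define the likelihood ratios $g_1=\eta_1/\eta_2$ and $g_3=\eta_3/\eta_2$. For two ranks $t<t'$,

$$\frac{W_s(x,t')-W_s(x,t)}{\eta_2(x)}=g_3(x)\int_t^{t'}F\,dF_2-g_1(x)\int_t^{t'}G\,dF_2+\gamma_2(t')-\gamma_2(t).$$

Each choice between two ranks thus thresholds a linear combination of $g_1$ and $g_3$. For neighboring ranks, the multiplier has a closed form.

**Theorem 2.** *Let $s$ be a normalized optimal rule.*

*(a) There is a function $\lambda$ such that, almost surely, $0<\mu(S_2)<\infty$ and*

$$g_3(X_2)-\mu(S_2)\,g_1(X_2)=\lambda(S_2),\qquad\text{where}\quad\mu(t)=\frac{1-F_3(t)}{F_1(t)}. \tag{3}$$

*(b) If $\eta_2>0$ almost everywhere and $(g_1(X),g_3(X))$ has a density on $\mathbb R^2$, then $s$ is deterministic. Up to null sets, it is the only normalized optimal rule.*

In the plane $(g_1,g_3)$, the inputs of rank $t$ lie on a line with slope $\mu(t)$, and this line turns monotonically as $t$ grows. The low end of the ranking gives more weight to separating class 1 from class 2. The high end gives more weight to separating class 2 from class 3.

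For two Gaussian classes with a common covariance, a linear score is optimal. Linear scores are also widely used for three classes [13], but there they lose this property.

**Corollary 1.** *If $P_1,P_2,P_3$ are Gaussians with a common non-singular covariance and non-collinear means, then no linear score is optimal.*

**Relation to reject option models.** In [10], an input is accepted by thresholding a linear combination of its conditional risk and a likelihood ratio (see also [17]). There is one threshold, and the multiplier is a constant determined by the costs or constraints. A ranking is a nested family of such decisions. Its multipliers are not free parameters, because (3) ties them to the error rates of the ranking itself.

### 2.3 Four or more classes

For $K$ classes, let $\nu=\sum_kP_k$, $X\sim\nu/K$, $V(s)=\mathbb P(S_1<\dots<S_K)$, and

$$\gamma_k(t)=\mathbb P(S_1<\dots<S_{k-1}<t<S_{k+1}<\dots<S_K).$$

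Definition 2 then applies with $W_s=\sum_k\eta_k\gamma_k$.

**Theorem 3.** *For every $K\ge4$, there are distributions on $K+2$ points and a stable rule $s$ with $0<V(s)<V^*$.*

**Relation to pattern densities.** If every $P_k$ is one of two point masses, maximizing $V$ amounts to maximizing the density of a pattern in a long binary word. Kenyon [14] treats several such patterns by variational calculations.

### 2.4 Summary

With two classes, the optimal order is given by one likelihood ratio. With three classes, it is given by a rank-dependent combination of two ratios, and optimality can still be verified by moving one input at a time. With four classes, this test is no longer sufficient.

## 3 Post-hoc tuning and learning rates

We return to three classes. Sec. 3.1 replaces the VUS by a concave function, and Sec. 3.2 maximizes it from examples. Sec. 3.3 shows on a synthetic example how far the usual scores can be from the optimum.

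### 3.1 Concave surrogate

Let $m\ge3$, and let $\mathcal S_m$ be the set of rules with scores in $\{1,\dots,m\}$. For $s\in\mathcal S_m$, the vector $z(s)$ with entries $z_{k,j}=\mathbb P(S_k\le j)$ is a linear function of $s$. It lies in the polytope

$$Z=\{z\in\mathbb R^{3(m-1)}\mid 0\le z_{k,1}\le\dots\le z_{k,m-1}\le1,\ k=1,2,3\}.$$

For $z\in Z$, define

$$T_j(z)=z_{1,j-1}\,(z_{2,j}-z_{2,j-1})\,(1-z_{3,j}),\qquad \Phi(z)=m^{-2/3}\sum_{j=2}^{m-1}T_j(z)^{1/3}.$$

The function $\Phi$ is concave, being a sum of geometric means of non-negative affine functions.

**Theorem 4.** *Let $\varepsilon_m=(4+\ln m)/m$. Every $s\in\mathcal S_m$ satisfies $\Phi(z(s))^3\le V(s)$. Some $s\in\mathcal S_m$ satisfies $\Phi(z(s))\ge(1-\varepsilon_m)(V^*)^{1/3}$.*

For known distributions on a finite $\mathcal X$, maximizing $\Phi(z(s))$ is a concave program in $m|\mathcal X|$ variables. An $\varepsilon$-optimal rule can therefore be found in time polynomial in the input size and $1/\varepsilon$, e.g., by the ellipsoid method [11].

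If $\nu$ has no atoms, every $s\in\mathcal S_m$ has a deterministic counterpart with the same $z(s)$, by the theorem of Dvoretzky, Wald and Wolfowitz [8]. In that case $V^*$ is also the supremum over deterministic rules.

### 3.2 Tuning from examples

Let $\hat\eta\colon\mathcal X\to\mathbb R^3$ be a fixed estimate of $\eta$, with error $\delta=\max_k\int|\hat\eta_k-\eta_k|\,d\nu$. Let $(X^i_1,X^i_2,X^i_3)$, $i=1,\dots,n$, be i.i.d. validation triples from $P_1\times P_2\times P_3$, where $n\ge3$.

**Proposed algorithm.** Set $m=n$, $D=3(m-1)$, $\rho=\sqrt{2\ln(2D)/n}$ and $C=0\in\mathbb R^D$. For $i=1,\dots,n$:

1. Set $w^i_{k,l}=-5\sinh(\rho C_{k,l})\big/\sum_{k',l'}\cosh(\rho C_{k',l'})$.
2. Let $h_i(x)$ be the smallest $j\in\{1,\dots,m\}$ that maximizes $\sum_k\hat\eta_k(x)\sum_{l=j}^{m-1}w^i_{k,l}$.
3. Find $z^i\in Z$ that maximizes the concave function $\Phi(z)-\langle w^i,z\rangle$ to within $1/n$.
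4. Set $\varphi^i_{k,l}=\mathbb 1[h_i(X^i_k)\le l]$ and update $C\leftarrow C+\varphi^i-z^i$.

The output $s_n$ scores each input by one of $h_1,\dots,h_n$, chosen uniformly at random. The algorithm evaluates $\hat\eta$ at $3n$ points and otherwise runs in time polynomial in $n$.

**Theorem 5.** *For all $P_1,P_2,P_3$ and $\hat\eta$,*

$$V^*-\mathbb E\,V(s_n)\le15\,\delta+33\sqrt{\frac{\ln(6n)}{n}}.$$

To obtain a complete learner, we fit $\hat\eta$ on half of the triples and tune on the other half.

**Corollary 2.** *(a) With a nearest neighbor estimate $\hat\eta$, the expected VUS of the learner converges to $V^*$ for all distributions $P_1,P_2,P_3$ on $\mathbb R^d$.*

*(b) Let $0<\beta\le1$, and consider all $P_1,P_2,P_3$ on $[0,1]^d$ with $|\eta_k(x)-\eta_k(x')|\le\|x-x'\|^\beta$. The minimax expected regret from $n$ triples is $\Theta(n^{-\beta/(2\beta+d)})$. The learner attains this rate with a histogram estimate $\hat\eta$.*

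**Relation to learning with concave metrics.** Narasimhan et al. [18] maximize concave functions of a confusion matrix by mixing cost-sensitive classifiers. Steps 1–4 follow the primal-dual scheme of Agrawal and Devanur [1]. The VUS is not concave, and Theorem 4 is what makes these methods applicable to it.

### 3.3 Shortcomings of existing scores

Ordinal methods commonly estimate the regression function $\eta_1+2\eta_2+3\eta_3$. Another common target is the ratio $(\eta_2+\eta_3)/(\eta_1+\eta_2)$, which minimizes the pairwise ranking error under equal priors and costs [21]. Both can be worse than a constant score, even when $\eta$ is known exactly.

Let $\mathcal X=\{x_1,x_2,x_3\}$ and $0<\epsilon\le1/2$. Let $P_1$ and $P_2$ be point masses at $x_1$ and $x_2$. Let $P_3$ give mass $1-\epsilon$ to $x_1$ and mass $\epsilon$ to $x_3$. Both scores produce the order $x_1<x_2<x_3$, whose VUS is $\epsilon$.

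Now keep $x_3$ on top, and place $x_1$ below $x_2$ with probability $\theta$ and above it otherwise. The VUS becomes $\theta(1-(1-\epsilon)\theta)$, which is largest at $\theta=1/(2-2\epsilon)$. This rule is optimal by (1), since every normalized rule has $G\le1-(1-\epsilon)F$.

| Rule | VUS | VUS at $\epsilon=0.01$ |
|---|---|---|
| Regression function | $\epsilon$ | 0.010 |
| Pairwise optimal score | $\epsilon$ | 0.010 |
| Constant score | $1/6$ | 0.167 |
| Optimal rule | $1/(4-4\epsilon)$ | **0.253** |

*Table 1: Exact VUS on the synthetic example. If each point is replaced by an interval with uniform mass, the values stay the same and the optimal rule can be taken deterministic.*

## 4 Conclusions

We characterized the rules that maximize the VUS of three ordered classes, without assumptions on the distributions. An optimal rule trades off two likelihood ratios, with a multiplier equal to the ratio of its own two tail probabilities. The problem has a concave reformulation, which leads to an efficient, universally consistent and rate optimal learner. The characterization does not extend to four classes, and we leave open whether their VUS can be maximized in time polynomial in the input size and $1/\varepsilon$.

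## Supplementary material

Appendix A proves the results of Sec. 2, and Appendix B proves those of Sec. 3.

- A.1: Theorem 1, the characterization of optimal rules.
- A.2 and A.3: Theorem 2 and Corollary 1, the double-score form.
- A.4: Theorem 3, the counterexample for four or more classes.
- B.1: Theorem 4, the concave surrogate.
- B.2 and B.3: Theorem 5 and Corollary 2, the learning guarantees.

## A Proofs of results from Sec. 2

### A.1 Proof of Theorem 1

**Lemma 1.** *If the distribution functions of independent variables $S_1,S_2,S_3$ each change by at most $\Delta$ in the supremum norm, the probability of the strict order $S_1<S_2<S_3$ changes by at most $4\Delta$.*

*Proof.* Replace one variable at a time and condition on the other two. The event confines $S_1$ and $S_3$ to half-lines, whose probabilities change by at most $\Delta$. It confines $S_2$ to an interval, whose probability changes by at most $2\Delta$. ∎

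**Part (a).** Let $\Pi$ be the set of couplings of the law of $\eta(X)$ with the uniform law on $[0,1]$. A normalized rule defines an element of $\Pi$, namely the law of $(\eta(X),S)$, and

$$F_k(t)=3\,\mathbb E\big[\eta_k(X)\,\mathbb 1[S\le t]\big].$$

Conversely, disintegrating an element of $\Pi$ gives a normalized rule that depends only on $\eta(x)$.

The set $\Pi$ is weakly compact. Each $F_k(t)$ is weakly continuous on $\Pi$, because $\{S=t\}$ is a null set. The functions $F_k$ are $3$-Lipschitz, so their pointwise convergence is uniform. By Lemma 1, $V$ is continuous on $\Pi$ and attains its maximum.

**Part (b).** We align two rules by the quantiles of their integrands in (1) and apply the inequality of arithmetic and geometric means. This device comes from the classical proof of the Brunn–Minkowski inequality and its functional forms [12].

Write $V=V(s)$. Let $\tilde s$ be any normalized rule with $\tilde V=V(\tilde s)>0$, and mark its quantities by a tilde. Define

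$$q(t)=\frac1V\int_0^tFG\,dF_2,\qquad t_u=\min\{t\in[0,1]\mid q(t)\ge u\},$$

and define $\tilde q$ and $\tilde t_u$ likewise. The function $q$ is a continuous distribution function. Hence $q(t_u)=u$, and $t_u$ has law $dq$ when $u$ is uniform on $[0,1]$.

If $F(t)=0$ then $q(t)=0$, and if $G(t)=0$ then $q(t)=1$. The same holds for $\tilde s$. So for $0<u<1$ the ratios

$$A(u)=\frac{\tilde F(\tilde t_u)}{F(t_u)},\qquad B(u)=\frac{\tilde G(\tilde t_u)}{G(t_u)}$$

are finite and positive. The map $\sigma(\tau)=t_{\tilde q(\tau)}$ is non-decreasing and satisfies $\sigma(\tilde t_u)=t_u$.

Since $\tilde S_1\le\tilde t_u$ implies $\sigma(\tilde S_1)\le t_u$, we get

$$\mathbb E\,\gamma_1(\sigma(\tilde S_1))=\int\mathbb P(\sigma(\tilde S_1)\le t)\,G(t)\,dF_2(t)\ge V\int_0^1\frac{\mathbb P(\sigma(\tilde S_1)\le t_u)}{F(t_u)}\,du\ge V\int_0^1A\,du.$$

Since $\tilde S_3\ge\tilde t_u$ implies $\sigma(\tilde S_3)\ge t_u$, we get

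$$\mathbb E\,\gamma_3(\sigma(\tilde S_3))=\int\mathbb P(\sigma(\tilde S_3)\ge t)\,F(t)\,dF_2(t)\ge V\int_0^1\frac{\mathbb P(\sigma(\tilde S_3)\ge t_u)}{G(t_u)}\,du\ge V\int_0^1B\,du.$$

For the middle class,

$$\mathbb E\,\gamma_2(\sigma(\tilde S_2))=\int(FG)(\sigma(\tau))\,d\tilde F_2(\tau)\ge\tilde V\int_0^1\frac{(FG)(t_u)}{(\tilde F\tilde G)(\tilde t_u)}\,du=\tilde V\int_0^1\frac{du}{AB}.$$

The three left-hand sides sum to $3\,\mathbb E\,W_s(X,\sigma(\tilde S))$. Therefore

$$\Lambda(s)\ge\mathbb E\,W_s(X,\sigma(\tilde S))\ge\frac13\int_0^1\Big(VA+VB+\frac{\tilde V}{AB}\Big)du\ge(V^2\tilde V)^{1/3}. \tag{4}$$

Taking $\tilde s$ optimal gives (2).

**Part (c).** If $s$ is stable and $V(s)>0$, then $\Lambda(s)=V(s)$, and (2) gives $V^*\le V(s)$.

Conversely, let $s$ be optimal, so $V(s)\ge1/6$. Let $h(x)$ be the smallest maximizer of the continuous function $W_s(x,\cdot)$; this choice is measurable. Let $s_\theta$ score each input by $h$ with probability $\theta$ and by $s$ otherwise. Counting only strictly ordered triples in which at most one input is scored by $h$ gives

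$$V(s)\ge V(s_\theta)\ge(1-\theta)^3V(s)+3\theta(1-\theta)^2\Lambda(s).$$

The right-hand side equals $V(s)+3\theta(\Lambda(s)-V(s))+O(\theta^2)$. Hence $\Lambda(s)\le V(s)$, and $s$ is stable. ∎

### A.2 Proof of Theorem 2

By Theorem 1, $s$ is stable, and $\max_t\gamma_2(t)\ge V(s)>0$.

**Part (a).** Consider the event $\{F(S)=0\}$. We have $\mathbb P(F(S_1)=0)=0$, so $\eta_1(X)=0$ almost surely on this event. Also $\gamma_2(S)=\gamma_3(S)=0$ there, so $W_s(X,S)=0$. Stability gives $\eta_2(X)\max_t\gamma_2(t)\le0$, i.e., $\eta_2(X)=0$. Thus $F(S_2)>0$ almost surely. The symmetric argument gives $G(S_2)>0$ almost surely.

Almost surely, $S_2$ is a point of $(0,1)$ where $F_1,F_2,F_3$ are differentiable and $f_2>0$. At such a point $\gamma_1'=-Gf_2$ and $\gamma_3'=Ff_2$, because $F$ and $G$ are continuous. Since $P_2\le\nu$, stability implies that $S_2$ maximizes $W_s(X_2,\cdot)$ almost surely. The derivative vanishes there, which reads

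$$-g_1Gf_2+\gamma_2'+g_3Ff_2=0.$$

Dividing by $Ff_2$ gives (3) with $\lambda=-\gamma_2'/(Ff_2)$.

**Part (b).** We use the differentiability argument familiar from optimal transport [2]. Since $\eta_2>0$, we have $\nu\ll P_2$, so $F_2$ is strictly increasing on $[0,1]$. As $F(S_2)>0$ almost surely, $\gamma_3$ is strictly increasing too.

The convex function

$$(y_1,y_3)\mapsto\max_t\,\big(y_1\gamma_1(t)+\gamma_2(t)+y_3\gamma_3(t)\big)$$

is differentiable Lebesgue almost everywhere. Each maximizer $t$ yields the subgradient $(\gamma_1(t),\gamma_3(t))$, so the maximizer is unique at every point of differentiability. Hence $W_s(X,\cdot)$ almost surely has a unique maximizer $h(X)$, and stability gives $S=h(X)$.

Let $\tilde s$ be another normalized optimal rule. Both ends of (4) equal $V^*$, so $\sigma(\tilde S)=h(X)$ almost surely. The variables $\tilde S$ and $h(X)$ are both uniform and $\sigma$ is non-decreasing, so $\sigma$ is the identity almost everywhere. Thus $\tilde S=h(X)$. ∎

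### A.3 Proof of Corollary 1

The map $x\mapsto(\ln g_1(x),\ln g_3(x))$ is affine of rank two, so Theorem 2(b) applies. It excludes constant scores, whose normalization is random.

Suppose a non-constant linear score $\ell$ is optimal. Its normalization is a strictly increasing function of $\ell$. By (3), Fubini's theorem and continuity, $g_3-\mu g_1=\lambda$ holds identically on almost every hyperplane $\{\ell=t\}$. Here $\lambda$ depends only on $t$, and $\mu=P_3(\ell>t)/P_1(\ell\le t)>0$.

By the rank condition, such a hyperplane contains a line along which $g_1$ and $g_3$ are exponential functions, not both constant. Exponentials with distinct rates are linearly independent, so the two rates coincide and $\lambda=0$. Hence, for almost all $x$,

$$\ln g_3(x)-\ln g_1(x)=\ln\frac{P_3(\ell>\ell(x))}{P_1(\ell\le\ell(x))}.$$

The left-hand side is affine in $x$. The right-hand side is of order $-\ell(x)^2$ as $\ell(x)\to\infty$, a contradiction. ∎

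### A.4 Proof of Theorem 3

Let $K=4$ and let $N$ be large. We identify each point with its vector of class masses and take

$$e_1=(N,0,0,0),\qquad e_2=(0,N+15,0,0),\qquad b=(0,1,50,0),$$
$$a=(20,4,70,3),\qquad e_3=(0,0,N,0),\qquad e_4=(0,0,0,N).$$

Let $P_k$ be proportional to the $k$-th coordinate. We compute with the unnormalized masses, which multiplies $V$ and each $W_s(x,\cdot)$ by positive constants.

Let $s$ be the normalization of the order $e_1<e_2<b<a<e_3<e_4$. Clearly $V(s)>0$. The score of each point is uniform on an interval, its *block*, which we parametrize by $\tau\in[0,1]$.

**Claim 1.** *The rule $s$ is not optimal.*

*Proof of the claim.* Swapping $a$ and $b$ affects only the quadruples that contain both points. Two members in the same block are correctly ordered with probability $1/2$.

With $a<b$, the contributing quadruples are $(a,b,e_3,e_4)$, $(a,b,b,e_4)$, $(a,a,b,e_4)$ and $(e_1,a,b,e_4)$. They give

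$$20N^2+500N+2000N+200N^2=220N^2+2500N.$$

With $b<a$, they are $(e_1,b,a,e_4)$, $(e_1,b,a,a)$, $(e_1,b,b,a)$ and $(e_1,e_2,b,a)$. They give

$$70N^2+105N+75N+150N(N+15)=220N^2+2430N.$$

The swap therefore increases $V$. ∎

**Claim 2.** *The rule $s$ is stable for large $N$.*

*Proof of the claim.* Let $L_k(t)$ be the mass of $\{S_1<\dots<S_k<t\}$ and $R_k(t)$ the mass of $\{t<S_k<\dots<S_K\}$, with $L_0=R_{K+1}=1$. Then $W_s(x,t)=\sum_kx_kL_{k-1}(t)R_{k+1}(t)$. In the block of a point $y$ we have $\partial_\tau L_k=y_kL_{k-1}$ and $\partial_\tau R_k=-y_kR_{k+1}$. Hence

$$\partial_\tau W_s(x,\cdot)=\omega(y,x):=\sum_{k=1}^{K-1}(y_kx_{k+1}-y_{k+1}x_k)\,L_{k-1}R_{k+2}. \tag{5}$$

The form $\omega$ is antisymmetric, so $W_s(x,\cdot)$ is constant on the block of $x$.

Let $y$ precede $x$, with $(y,x)\ne(b,a)$. We check that $\omega(y,x)\ge0$ on the blocks of both points. All coefficients in (5) are non-negative except in

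$$\omega(e_2,a)=(N+15)(70L_1R_4-20R_3),\qquad\omega(a,e_3)=N(4L_1R_4-3L_2).$$

On the four middle blocks $L_1R_4\ge N^2$, while $R_3$ and $L_2$ are at most $N^2+O(N)$. Both expressions are therefore positive.

It follows that each $W_s(x,\cdot)$ is non-decreasing before the block of $x$ and non-increasing after it. The only possible exceptions are $W_s(b,\cdot)$ on the block of $a$ and $W_s(a,\cdot)$ on the block of $b$. They are governed by

$$\omega(a,b)=20R_3+130L_1R_4-150L_2.$$

Up to terms $O(1)$, uniformly in $\tau$, the values are:

| Block | $R_3$ | $L_1R_4$ | $L_2$ | $\omega(a,b)$ |
|---|---|---|---|---|
| $b$ | $N^2+(120-50\tau)N$ | $N^2+3N$ | $N^2+(15+\tau)N$ | $(540-1150\tau)N$ |
| $a$ | $N^2+70(1-\tau)N$ | $N^2+(3+17\tau)N$ | $N^2+(16+4\tau)N$ | $(210\tau-610)N$ |

By the second row, $W_s(b,\cdot)$ decreases on the block of $a$. By the first row, the value of $W_s(a,\cdot)$ at the end of the block of $b$ exceeds its value at position $\tau$ of that block by

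$$-\int_\tau^1\omega(a,b)\,d\tau'=(1-\tau)\big((35+575\tau)N+O(1)\big)\ge0.$$

Every point thus attains its maximal gain on its own block. ∎

For $K>4$, append points $e_5<\dots<e_K$, where $e_k$ has unit mass in class $k$ only. On the first six blocks $R_5=1$, so the computations above are unchanged. If $y$ precedes a new point $e_k$, then $y_{k+1}=0$ whenever $k<K$, and all coefficients of $\omega(y,e_k)$ in (5) are non-negative. Both claims remain valid. ∎

## B Proofs of results from Sec. 3

### B.1 Proof of Theorem 4

For $z\in Z$, the sum $\sum_jT_j(z)$ is the probability that three independent variables with distribution functions $z$ are strictly increasing. In particular, $\sum_jT_j(z(s))\le V(s)$. Hölder's inequality gives

$$\Phi(z)^3\le\sum_jT_j(z),\qquad z\in Z, \tag{6}$$

which proves the first assertion.

For the second, take a normalized optimal rule and the quantiles $t_u$ from A.1. Cut its score at $t_{1/m},\dots,t_{(m-1)/m}$ to obtain $s\in\mathcal S_m$, and write $z=z(s)$. Put $a_j=z_{1,j}=F(t_{j/m})$ and $b_j=1-z_{3,j}=G(t_{j/m})$.

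Each of the $m$ bins contributes $V^*/m$ to (1). The first and last bins give $a_1,b_{m-1}\ge V^*/m\ge1/(6m)$. For $2\le j\le m-1$, monotonicity of $F$ and $G$ gives $V^*/m\le a_jb_{j-1}(z_{2,j}-z_{2,j-1})$. Hence

$$T_j(z)\ge\frac{V^*}{m}\,r_j,\qquad r_j=\frac{a_{j-1}b_j}{a_jb_{j-1}},\qquad\prod_{j=2}^{m-1}r_j=\frac{a_1b_{m-1}}{a_{m-1}b_1}\ge\frac1{(6m)^2}.$$

Using $r^{1/3}\ge1+\frac13\ln r$, we conclude that

$$\Phi(z)\ge\frac{(V^*)^{1/3}}{m}\Big(m-2-\frac23\ln(6m)\Big)\ge(1-\varepsilon_m)(V^*)^{1/3}.\qquad∎$$

### B.2 Proof of Theorem 5

Write $v=(V^*)^{1/3}$, so that $6^{-1/3}\le v\le1$. By Theorem 4, there is $s^\circ\in\mathcal S_m$ such that $z^\circ=z(s^\circ)$ satisfies $\Phi(z^\circ)\ge v-\varepsilon_m$. Let $\bar z$ and $\bar\varphi$ be the averages of the $z^i$ and the $\varphi^i$.

*One round.* Put $c_k(j)=\sum_{l=j}^{m-1}w^i_{k,l}$. For any $s\in\mathcal S_m$,

$$\langle w^i,z(s)\rangle=\int\sum_js(j\mid x)\sum_k\eta_k(x)\,c_k(j)\,d\nu(x).$$

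The rule $h_i$ maximizes the integrand with $\hat\eta$ in place of $\eta$. The range of $c_k$ has length at most $\sum_l|w^i_{k,l}|$, and $\|w^i\|_1\le5$. Hence

$$\langle w^i,z(h_i)\rangle\ge\langle w^i,z^\circ\rangle-5\delta.$$

The earlier triples determine $w^i$, $h_i$ and $z^i$, and given them, $\varphi^i$ has mean $z(h_i)$. The choice of $z^i$ now yields

$$\mathbb E\big[\Phi(z^i)+\langle w^i,\varphi^i-z^i\rangle\big]\ge\Phi(z^\circ)-\frac1n-5\delta. \tag{7}$$

*Averaging the rounds.* Consider $2D$ experts whose losses are the coordinates of $\pm(\varphi^i-z^i)$, all in $[-1,1]$. The exponential weights algorithm with rate $\rho$ suffers loss $\langle w^i,\varphi^i-z^i\rangle/5$ in round $i$. Its regret is at most $\ln(2D)/\rho+\rho n/2=\rho n$ [3, Theorem 2.2]. Thus

$$\frac1n\sum_i\langle w^i,\varphi^i-z^i\rangle\le-5\|\bar\varphi-\bar z\|_\infty+5\rho.$$

Each coordinate of $\bar\varphi-z(s_n)=\frac1n\sum_i(\varphi^i-z(h_i))$ is an average of martingale differences with conditional range of length one. Hoeffding's lemma and the maximal inequality for $2D$ sub-Gaussian variables give

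$$\mathbb E\|\bar\varphi-z(s_n)\|_\infty\le\sqrt{\ln(2D)/(2n)}=\rho/2.$$

Let $\Delta=\|z(s_n)-\bar z\|_\infty$. Averaging (7), and using the last two bounds and the concavity of $\Phi$, we obtain

$$\mathbb E\big[\Phi(\bar z)-5\Delta\big]\ge v-\varepsilon_m-\frac1n-5\delta-7.5\rho. \tag{8}$$

*Back to the VUS.* We have $y^3\ge v^3+3v^2(y-v)$ for $y\ge0$, and $15v^2\ge4$. By Lemma 1 and (6),

$$V(s_n)\ge\sum_jT_j(\bar z)-4\Delta\ge\Phi(\bar z)^3-4\Delta\ge V^*+3v^2\big(\Phi(\bar z)-5\Delta-v\big).$$

Put $\zeta=\sqrt{\ln(6n)/n}$. Taking expectations and using (8) with $m=n$ gives

$$V^*-\mathbb E\,V(s_n)\le15\delta+22.5\rho+\frac{3(5+\ln n)}n\le15\delta+32\zeta+9\zeta^2.$$

This proves the theorem when $\zeta\le1/9$. For $\zeta>1/9$ the claimed bound exceeds one. ∎

### B.3 Proof of Corollary 2

Let $n'=\lfloor n/2\rfloor$. From each of the first $n'$ triples, keep one member chosen uniformly at random, together with its class. This gives an i.i.d. sample with marginal $\nu/3$ and posterior $\eta$. We fit $\hat\eta$ on it and apply Theorem 5 conditionally to the remaining triples.

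**Part (a).** By Stone's theorem [20], the $k$-nearest neighbor estimate with $k\to\infty$ and $k/n'\to0$ converges to $\eta$ in mean $L_1$ error for every distribution on $\mathbb R^d$. Hence $\mathbb E\,\delta\to0$.

**Part (b), upper bound.** Let $M=\lceil n^{1/(2\beta+d)}\rceil$. Split $[0,1]^d$ into $M^d$ equal cubes, and let $\hat\eta$ be the class frequencies in each cube, or zero in an empty cube.

In a cube containing $J$ examples, the mean absolute error is at most $(\sqrt d/M)^\beta+(J+1)^{-1/2}$. If the cube has probability $p$, then $\mathbb E(J+1)^{-1/2}\le(n'p)^{-1/2}$. Summing over the cubes and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\,\delta=O\big(M^{-\beta}+\sqrt{M^d/n}\big)=O\big(n^{-\beta/(2\beta+d)}\big).$$

The second term in Theorem 5 is of smaller order.

**Part (b), lower bound.** We use the standard hypercube construction. Fix a non-zero Lipschitz function $\psi\colon[0,1]^d\to[-1,1]$ that vanishes on the boundary and changes sign when the first coordinate is reflected about $1/2$. Let $r=cM^{-\beta}$ for a small constant $c\le1/2$.

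For signs $\xi_j$ indexed by $j\in\{0,\dots,M-1\}^d$, put $f(x)=r\,\xi_j\,\psi(Mx-j)$ on the $j$-th cube. Let $P_1,P_2,P_3$ have densities $1-f$, $1+f$ and $1$. For small $c$, the Hölder condition holds. The measure $\nu/3$ is uniform for every $\xi$, so the output of any learner can be normalized without knowing $\xi$.

Expanding the product of the densities shows that every normalized rule satisfies

$$\Big|V(s)-\frac16-\mathbb E[f(X)\kappa(S)]\Big|\le r^2,\qquad\kappa(t)=t(1-t)-\frac{(1-t)^2}2.$$

The law of $f(X)/r$ is centered, non-degenerate, and independent of $\xi$ and $M$. Choose a normalized rule for which $\kappa(S)$ and $f(X)$ are comonotone. Their covariance is positive, so

$$V^*\ge\frac16+c_1r-r^2,$$

where $c_1>0$ depends only on $\psi$.

Now draw $\xi$ uniformly. Flipping one sign changes the law of the data by at most $16nr^2M^{-d}\le16c^2$ in Kullback–Leibler divergence, as follows by bounding each factor by its $\chi^2$-divergence. The quantity $\mathbb E\,|\mathbb E[\xi_j\mid\text{data}]|$ is the total variation distance between the laws of the data given $\xi_j=1$ and $\xi_j=-1$. By convexity and Pinsker's inequality, it is at most $\sqrt8\,c$.

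Since $|\kappa|\le1/2$, the output of any learner has $\mathbb E[f(X)\kappa(S)]\le\sqrt2\,cr$ on average over $\xi$ and the data. Its average regret is therefore at least

$$r\,(c_1-\sqrt2\,c-2r)\ge c_1r/2$$

for small $c$. This is $\Omega(n^{-\beta/(2\beta+d)})$. ∎
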